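# A Short Soundness Proof for Differentially Private SQL with Flexible Privacy Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private SQL system is only as safe as its sensitivity bounds. These bounds become harder to justify when a policy mixes deleted records, replaced attributes and public tables. DP4SQL (Cascio et al., 2026) derives them from 30 inference rules and argues soundness one rule at a time.

This paper gives a shorter proof. We read a replacement as two separate facts: few rows change, and the views become equal when the private columns are erased. Both facts pass through a query by elementary identities for bags, so five cases and one estimate for aggregates cover all the rules.

The theorem as printed is false: the rules can assign sensitivity zero to a query that reveals a private salary. We prove it, with the printed constants, under four side conditions, and show that none of them can be omitted. The conditions restrict how a bound is derived. They exclude no query and no policy.

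## 1 Introduction

Differential privacy (DP) [3] is commonly enforced by adding noise in proportion to the *sensitivity* of a query, its largest change between neighboring databases. In a relational database, the right notion of neighbor depends on the application. A university may publish its course sections, hide the salaries of known faculty, and hide whether a student exists at all.

DP4SQL [2] supports such mixtures. It assigns each relational expression a *plausible deniability action*, which limits the rows that may be added, deleted or replaced, and converts that action into a sensitivity bound. Its main result is that the actions are sound, that the bound dominates the true sensitivity, and that the noisy answer is therefore private [2, Theorems 7.2–7.4]. The proof has 23 cases for actions and 7 for sensitivities. Each general-join case is further divided into as many as five kinds of changed row.

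Much of this work comes from following row changes and column changes together. We follow them separately. Our contributions are:

- **A correction.** The three theorems cannot be proved verbatim, because they fail on a join of two base relations (Section 4). Three key-join side conditions and one corrected frequency bound repair them (Section 5.3).
- **A short proof.** We prove the three repaired theorems for the whole query language (Section 6). One identity bounds the changed rows of every general join, and one estimate serves both intermediate and final aggregates. The proof, in Appendix A, uses no result of [2].
- **A slightly stronger conclusion.** Replaced rows are paired bijectively, and the product terms in three join rules can be deleted.

## 2 Related Work

PINQ [8] bounds sensitivity by composing the stabilities of individual operators. wPINQ [9] treats datasets as weight vectors and measures change in the $L_1$ norm. Our treatment of selection, projection and aggregation follows this approach.

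FLEX [6] bounds joins through maximum key frequencies, and its proof classifies the sources of changed rows. PrivateSQL [7] adds entity-level neighbors induced by foreign keys, with tighter rules for joins on keys. Neither covers the column-level policies considered here.

DP4SQL [2] is the closest work. The policy model, rules, theorem statements and university setting are taken from it, and our Lemma A.1 repeats its two elementary counting arguments, with one correction. We know of no other proof of its soundness and no earlier report of the counterexamples below.

Our two tools are also old. The expansion of a changed join is the delta rule of incremental view maintenance [1], which Griffin and Libkin [5] develop equationally for bags. Equality after erasing private data is the usual invariant in proofs of noninterference [4, 10]. Our contribution is to show that these two tools together account for the whole action calculus.

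## 3 Notation and Background

A schema has base relations with primary keys and acyclic foreign keys. Every database satisfies these constraints and the declared frequency bounds: no value occurs in column $R.A$ more than $\mathrm{mmf}(R.A)\ge 1$ times. We use the convention $0\cdot\infty=0$.

**Views.** A view is a finite bag of rows. The operations $+$, $\setminus$, $\cap$ and $|\cdot|$ respect multiplicity. The *erasure* $V/\mathcal A$ drops the columns $\mathcal A$ from $V$ and keeps duplicates.

**Queries.** Expressions $S$ and queries $Q$ have the syntax

$$
\begin{aligned}
S&::=R\mid\sigma_\varphi(S)\mid\pi_{\mathcal B}(S)\mid\gamma_{\mathcal B}(S)\mid\gamma^{\mathrm{CNT}}_{\mathcal B}(S)\mid S_1\bowtie_{A_1=A_2}S_2,\\
Q&::=\gamma^{\mathrm{CNT}}_{\mathcal B}(S)\mid\gamma^{\mathrm{SUM}(A)}_{\mathcal B}(S).
\end{aligned}
$$

Projection keeps duplicates, and the operands of a join have disjoint column names. As in [2], a grouping returns one row for *every* bin in the finite public domain $\prod_{B\in\mathcal B}\mathrm{dom}(B)$. A summed column lies in a known range $[L,U]$. We write $Q(D)$ for the vector of aggregates, indexed by bins.

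### 3.1 Data Ownership

Fix an entity relation $R^\star$. A record $e$ of $R^\star$ *owns* a record $r$ if $e$ is reachable from $r$ along zero or more foreign keys. The *maximum ownership* is $o(R^\star)=1$ and, for $R\ne R^\star$,

$$o(R)=\sum_{R.F\to P.PK}\mathrm{mmf}(R.F)\,o(P).$$

### 3.2 Privacy Labels and Neighboring Databases

A policy labels each relation $\mathbb{DEL}$, $\mathbb{REP}^{\mathcal A}$ or $\mathbb{PUB}$.

**Definition 3.1 (Neighboring Databases [2]).** Databases $(D,D')$ are neighbors if their $R^\star$ tables differ in exactly one record $e$ of $D$, and every relation obeys its label as follows. Let $T,T'$ be its two tables, and let $O\subseteq T$ be the rows owned by $e$.

- $\mathbb{DEL}$: $T'=T\setminus O$.
- $\mathbb{REP}^{\mathcal A}$: $|T|=|T'|$, $T\cap T'=T\setminus O$, and each row of $O$ agrees outside $\mathcal A$ with a row of $T'$.
- $\mathbb{PUB}$: $T'=T$.

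The *global sensitivity* $\Delta(Q)$ is the supremum of $\|Q(D)-Q(D')\|_1$ over neighbors. A mechanism is $\epsilon$-DP for the policy if, on any two neighbors, the probabilities of each event are within a factor $e^\epsilon$ of one another.

## 4 Motivation

We first show why the statement needs repair. The rules named here are listed in Section 5. Consider this database $D$, with primary keys in bold.

| Relation | Rows |
|---|---|
| Student(**uid**, major) | (1, CS), (2, Math) |
| Faculty(**fid**, salary) | (f, 0) |
| Section(**sid**, fid, title) | (s, f, AI), (t, f, DB) |
| Enrollment(**eid**, uid, sid) | (x, 1, s) |

Salaries lie in $[0,1]$, and the other domains consist of the values shown. Primary keys and Enrollment.uid have frequency bound 1. All other columns have bound 2.

**Example 4.1 (A Public Table with a Private Parent).** Take $R^\star=$ Faculty with label $\mathbb{REP}^{\{\text{salary}\}}$, and label everything else $\mathbb{PUB}$. Then Section has action $\mathrm{Rep}_0^\emptyset$ and Faculty has action $\mathrm{Rep}_1^{\{\text{salary}\}}$. Rule T-Key3 gives their key join the action $\mathrm{Rep}_0^{\{\text{salary}\}}$, so S-Sum2 bounds the sensitivity of its salary sum by 0. But raising the salary to 1 produces a neighbor and moves the sum from 0 to 2.

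The system thus adds no noise and is not $\epsilon$-DP for any finite $\epsilon$. This refutes Theorems 7.2, 7.3 and 7.4 of [2] as printed.

In the remaining examples, $R^\star=$ Student has label $\mathbb{DEL}$, Enrollment has label $\mathbb{REP}^{\{\text{uid},\text{sid}\}}$, and the rest is public. The neighbor $D'$ deletes student 1 and changes the enrollment to (x, 2, t).

**Example 4.2 (A Redirected Foreign Key).** Count Enrollment $\bowtie$ Section by title. Rule T-Key3 does not mark title as replaceable, so S-Cnt2 gives the bound 0. The answer moves from $(1,0)$ to $(0,1)$.

**Example 4.3 (A Filtered Parent).** The key rules allow an expression as right operand, and [2] does not specify which expressions inherit a key constraint. If selections do, T-Key2 and S-Cnt2 give the bound 0 for the size of Enrollment $\bowtie\sigma_{\text{major}=\text{CS}}(\text{Student})$. The size moves from 1 to 0.

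**Example 4.4 (Empty Bins).** The view $G=\gamma_{\{\text{uid},\text{major}\}}(\text{Student})$ contains each uid twice, but the printed frequency rule gives $\mathrm{mmf}(G.\text{uid})=1$. Rules T-Join2 and S-Cnt3 then give the bound 1 for the size of the join of Student and $G$ on uid. The size moves from 4 to 2.

## 5 The Plausible Deniability Actions

An action is either $\mathrm{Add}_a\times\mathrm{Del}_d$ or $\mathrm{Rep}_k^{\mathcal A}$. We call $(a,d)$ the *budget* of the first and $(k,k)$ the budget of the second. This lets us list the rules of [2] compactly without altering them.

### 5.1 Action Inference

In a unary rule, $(a,d)$ is the budget of the operand. In a join rule, $(a_i,d_i)$ is the budget of $S_i$ and $m_i=\mathrm{mmf}(S_i.A_i)$.

| Rule | Expression | Premise | Action |
|---|---|---|---|
| E/F-Del | $R$ | label $\mathbb{DEL}$ | $\mathrm{Add}_0\times\mathrm{Del}_{o(R)}$ |
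| E/F-Rep | $R$ | label $\mathbb{REP}^{\mathcal A}$, $PK\notin\mathcal A$ | $\mathrm{Rep}_{o(R)}^{\mathcal A}$ |
| E/F-Pub | $R$ | label $\mathbb{PUB}$ | $\mathrm{Rep}_0^\emptyset$ |
| T-Sel2 | $\sigma_\varphi(S)$ | $S:\mathrm{Rep}_k^{\mathcal A}$, $\varphi$ reads no column of $\mathcal A$ | $\mathrm{Rep}_k^{\mathcal A}$ |
| T-Sel1,3 | $\sigma_\varphi(S)$ | otherwise | $\mathrm{Add}_a\times\mathrm{Del}_d$ |
| T-Prj1 | $\pi_{\mathcal B}(S)$ | $S:\mathrm{Rep}_k^{\mathcal A}$, $\mathcal A\cap\mathcal B\ne\emptyset$ | $\mathrm{Rep}_k^{\mathcal A\cap\mathcal B}$ |
| T-Prj2 | $\pi_{\mathcal B}(S)$ | $S:\mathrm{Rep}_k^{\mathcal A}$, $\mathcal A\cap\mathcal B=\emptyset$ | $\mathrm{Rep}_0^\emptyset$ |
| T-Prj3 | $\pi_{\mathcal B}(S)$ | otherwise | $\mathrm{Add}_a\times\mathrm{Del}_d$ |
| T-Grp1 | $\gamma_{\mathcal B}(S)$ | none | $\mathrm{Rep}_0^\emptyset$ |
| T-Grp4 | $\gamma^{\mathrm{CNT}}_{\mathcal B}(S)$ | $S:\mathrm{Rep}_k^{\mathcal A}$, $\mathcal A\cap\mathcal B=\emptyset$ | $\mathrm{Rep}_0^\emptyset$ |
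| T-Grp2,3 | $\gamma^{\mathrm{CNT}}_{\mathcal B}(S)$ | otherwise | $\mathrm{Rep}_{a+d}^{\{\mathrm{CNT}\}}$ |
| T-Join3 | $S_1\bowtie S_2$ | $S_i:\mathrm{Rep}_{k_i}^{\mathcal A_i}$ and $A_i\notin\mathcal A_i$ for $i=1,2$ | $\mathrm{Rep}_{k_1m_2+k_2m_1}^{\mathcal A_1\cup\mathcal A_2}$ |
| T-Join1,2,4 | $S_1\bowtie S_2$ | otherwise | $\mathrm{Add}_{a_1m_2+a_2m_1+a_1a_2}\times\mathrm{Del}_{d_1m_2+d_2m_1}$ |
| T-Key1 | $R\bowtie S$ | $R:\mathrm{Add}_0\times\mathrm{Del}_{o(R)}$ | $\mathrm{Add}_0\times\mathrm{Del}_{o(R)}$ |
| T-Key2 | $R\bowtie S$ | $R:\mathrm{Rep}_k^{\mathcal A}$, $S.PK$ private | $\mathrm{Rep}_k^{\mathcal A\cup\mathrm{attr}(S)}$ |
| T-Key3 | $R\bowtie S$ | $R:\mathrm{Rep}_{k_1}^{\mathcal A_1}$, $S:\mathrm{Rep}_{k_2}^{\mathcal A_2}$, $S.PK$ not private | $\mathrm{Rep}_{k_1}^{\mathcal A_1\cup\mathcal A_2}$ |

The key rules join a foreign key $FK$ of a base relation $R$ to the primary key of $S$, so each row of $R$ has at most one match. *Private* means subject to deletion or replacement; in particular, $S.PK\notin\mathcal A_2$ in T-Key3. Rules F-Rep and F-Pub also check that a foreign key to a private key is itself private. Our examples pass this check, and our proof does not need it.

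Frequency bounds pass unchanged through unary operators, and a new CNT column gets the bound $\infty$. A join multiplies the bounds of $S_1$ by $m_2$ and those of $S_2$ by $m_1$.

### 5.2 From Actions to Sensitivity

Let $Q$ aggregate $S$ over bins $\mathcal B$. Put $M=1$ for a count and $M=\max(|L|,|U|)$ for a sum over a column $A$. The bound $\hat\Delta(Q)$ is defined as follows.

- Suppose $S:\mathrm{Rep}_k^{\mathcal A}$ with $\mathcal A\cap\mathcal B=\emptyset$. The bound is $k(U-L)$ for a sum with $A\in\mathcal A$ (S-Sum2), and 0 otherwise (S-Cnt2, S-Sum1).
- In every other case it is $(a+d)M$, where $(a,d)$ is the budget of $S$ (S-Cnt1, S-Cnt3, S-Sum3, S-Sum4).

### 5.3 Checking Derivations

**Definition 5.1 (Admissible Derivation).** A derivation is *admissible* if it meets these conditions.

- **(C1)** At each key rule, for all neighbors $(D,D')$, every row common to the two tables of $R$ has the same matches in $S(D)$ and $S(D')$.
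- **(C2)** At T-Key3, $FK\notin\mathcal A_1$.
- **(C3)** At T-Key2, every row of $R$ has a match in $S$, in every database.
- **(C4)** After a grouping on $\mathcal B$, the frequency bound used for $A\in\mathcal B$ is at least $\prod_{B\in\mathcal B\setminus\{A\}}|\mathrm{dom}(B)|$. The printed bound is raised to this value if it is smaller.

The proof in [2] asserts or tacitly uses each of these facts. Example 4.$i$ violates only (C$i$), so none can be omitted.

Conditions (C2) and (C4) are syntactic, and (C4) changes nothing when $|\mathcal B|\le1$. The other two have a syntactic sufficient test. A *lookup* on a base relation $P$ is any of the following:

- $P$ itself;
- a selection of a lookup on $P$, or a projection of one that retains $P.PK$;
- a join $S_1\bowtie_{F=P_2.PK}S_2$, where $S_1$ is a lookup on $P$, $S_2$ is a lookup on $P_2$, and the column $F$ of $S_1$ is a foreign key to $P_2$.

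**Lemma 5.2 (Availability of Admissible Derivations).**

1. Every expression whose base relations have actions has an admissible derivation.
2. Let $R.FK$ refer to $P$, and let $S$ be a lookup on $P$. Then (C1) holds if $R$ is not labeled $\mathbb{PUB}$ or if $o(R)=0$. Also, (C3) holds if $S$ contains no selection.

The soundness proof does not depend on this lemma, which is proved in Appendix B.

## 6 Soundness and Privacy

We now state the invariant and the main results. Their proofs are in Appendix A.

### 6.1 Action-Induced Neighbors

**Definition 6.1 (Realizing an Action).** A pair of views $(V,V')$ *realizes* an action $\tau$ with budget $(a,d)$ if both of the following hold.

- **(Rows)** $V=C+X$ and $V'=C+X'$ for some bags with $|X'|\le a$ and $|X|\le d$.
- **(Columns)** If $\tau=\mathrm{Rep}_k^{\mathcal A}$, then $V/\mathcal A=V'/\mathcal A$.

In (Rows) we may always take $C=V\cap V'$, since this only shrinks $X$ and $X'$. For a replacement, cancelling $C/\mathcal A$ in (Columns) gives $X/\mathcal A=X'/\mathcal A$. Hence:

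> **(Pairing)** There is a bijection $r\mapsto r'$ from $X$ to $X'$ such that $r$ and $r'$ agree outside $\mathcal A$.

In [2, Definition 7.1], $V'$ is an *action-induced neighbor* of $V$ if $|V'\setminus V|\le a$ and $|V\setminus V'|\le d$. For a replacement, the views must also have equal size, and each row of $V\setminus V'$ must agree outside $\mathcal A$ with some row of $V'\setminus V$. Realizing $\tau$ implies all of this.

### 6.2 Soundness

Fix any schema and any policy.

**Theorem 6.2 (Action Soundness).** If $\vdash S:\tau$ has an admissible derivation and $(D,D')$ are neighbors, then $(S(D),S(D'))$ realizes $\tau$. In particular, $S(D')$ is an action-induced neighbor of $S(D)$.

**Theorem 6.3 (Sensitivity Soundness).** For every query $Q$ and every admissibly derived bound, $\Delta(Q)\le\hat\Delta(Q)$.

**Theorem 6.4 (Privacy).** Let $\epsilon>0$, and let $\hat\Delta(Q)$ be finite and admissibly derived. Adding independent $\mathrm{Lap}(\hat\Delta(Q)/\epsilon)$ noise to each coordinate of $Q(D)$ is $\epsilon$-DP for the policy.

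All three theorems remain true if the term $a_1a_2$ is deleted from T-Join1, T-Join2 and T-Join4.

## 7 Case Study

We return to the examples of Section 4. In the first three, a general join rule replaces the inadmissible key rule. In the fourth, (C4) raises $\mathrm{mmf}(G.\text{uid})$ to 2.

| Example | Printed bound | Change exhibited | Admissible join action | Admissible bound |
|---|---|---|---|---|
| 4.1 | 0 | 2 | $\mathrm{Rep}_2^{\{\text{salary}\}}$ by T-Join3 | 2 |
| 4.2 | 0 | 2 | $\mathrm{Add}_1\times\mathrm{Del}_1$ by T-Join4 | 2 |
| 4.3 | 0 | 1 | $\mathrm{Add}_1\times\mathrm{Del}_2$ by T-Join2 | 3 |
| 4.4 | 1 | 2 | $\mathrm{Add}_0\times\mathrm{Del}_2$ by T-Join2 | 2 |

## 8 Conclusion and Future Work

Separating row budgets from column erasure reduces the soundness of the DP4SQL calculus to a few bag identities, and shows which premises its rules were missing. A natural next step is a syntactic test for (C1) that also covers right operands containing aggregates.

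## Ethical Considerations

The examples use invented data. They concern the rules as printed in [2]; we have not examined the implementation.

## References

[1] J. A. Blakeley, P.-Å. Larson, and F. W. Tompa. Efficiently updating materialized views. SIGMOD, 1986.

[2] A. Cascio, K. Tong, D. Kifer, Z. Ding, and D. Zhang. DP4SQL: Differentially private SQL with flexible privacy policies. arXiv:2606.07883, 2026.

[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[4] J. A. Goguen and J. Meseguer. Security policies and security models. IEEE Symposium on Security and Privacy, 1982.

[5] T. Griffin and L. Libkin. Incremental maintenance of views with duplicates. SIGMOD, 1995.

[6] N. Johnson, J. P. Near, and D. Song. Towards practical differential privacy for SQL queries. PVLDB 11(5), 2018. arXiv:1706.09479.

[7] I. Kotsogiannis, Y. Tao, X. He, M. Fanaeepour, A. Machanavajjhala, M. Hay, and G. Miklau. PrivateSQL: A differentially private SQL query engine. PVLDB 12(11), 2019.

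[8] F. McSherry. Privacy integrated queries. SIGMOD, 2009.

[9] D. Proserpio, S. Goldberg, and F. McSherry. Calibrating data to sensitivity in private data analysis. PVLDB 7(8), 2014. arXiv:1203.3453.

[10] D. Volpano, C. Irvine, and G. Smith. A sound type system for secure flow analysis. Journal of Computer Security 4(2–3), 1996.

## A Soundness Proofs

### A.1 Supporting Lemmas

**Lemma A.1 (Static Bounds).** An entity owns at most $o(R)$ rows of $R$. Under (C4), every derived frequency bound holds in every database.

*Proof.* An entity owns only itself in $R^\star$. Any other owned row points to an owned row through some foreign key $R.F$, and at most $\mathrm{mmf}(R.F)$ rows point to a given row that way. Induction along the acyclic schema gives the first claim.

For the second, induct on the expression. Selection and projection increase no frequency. A join copies each left row at most $m_2$ times and each right row at most $m_1$ times. In a grouping, the product in (C4) is the number of bins with a given value of $A$. ∎

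**Lemma A.2 (Aggregation).** Let $q$ map a view to its vector of counts or sums over bins $\mathcal B$. If $(V,V')$ realizes $\tau$, then $\|q(V)-q(V')\|_1$ is at most the bound that Section 5.2 assigns to $\tau$.

*Proof.* Each row $r$ contributes a weight $w(r)$, equal to 1 or $r.A$, to a single bin. So $q(V)-q(V')=q(X)-q(X')$, which has norm at most $(a+d)M$.

If $\tau=\mathrm{Rep}_k^{\mathcal A}$ and $\mathcal A\cap\mathcal B=\emptyset$, the rows $r,r'$ of (Pairing) lie in the same bin. The norm is then at most $\sum_{r\in X}|w(r)-w(r')|$. Each of these at most $k$ terms is 0 unless we sum a column of $\mathcal A$, in which case it is at most $U-L$. ∎

### A.2 Soundness Theorems

*Proof of Theorem 6.2.* Fix neighbors $(D,D')$ and induct on the derivation. Primes denote evaluation on $D'$. Operands are decomposed as in (Rows).

**Case 1: base relations.** For $\mathbb{PUB}$ the tables are equal. Otherwise take $C=T\cap T'$. Then $X=O$, which has at most $o(R)$ rows by Lemma A.1. The bag $X'$ is empty for $\mathbb{DEL}$ and has $|O|$ rows for $\mathbb{REP}^{\mathcal A}$. This gives (Rows).

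For $\mathbb{REP}^{\mathcal A}$, send each row of $T$ to a row of $T'$ that agrees with it outside $\mathcal A$. This map preserves primary keys, so it is injective. Since $|T|=|T'|$ it is bijective, which gives (Columns).

**Case 2: selection and projection.** Either operator $f$ satisfies $f(C+X)=f(C)+f(X)$ and $|f(X)|\le|X|$, so it preserves the budget. (Columns) follows from

$$\sigma_\varphi(V)/\mathcal A=\sigma_\varphi(V/\mathcal A),\qquad \pi_{\mathcal B}(V)/(\mathcal A\cap\mathcal B)=\pi_{\mathcal B\setminus\mathcal A}(V/\mathcal A),$$

where the first identity holds when $\varphi$ reads no column of $\mathcal A$. If $\mathcal A\cap\mathcal B=\emptyset$, the second shows that the two projections are equal, as T-Prj2 requires.

**Case 3: grouping.** The bins do not depend on the database, which gives T-Grp1 and (Columns). Counts are integers, so the number of rows that change is at most the $L_1$ distance between the count vectors. By Lemma A.2, this distance is 0 under T-Grp4 and at most $a+d$ otherwise.

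**Case 4: general joins.** Join distributes over $+$, so

$$
\begin{aligned}
V_1\bowtie V_2&=C_1\bowtie C_2+\bigl(X_1\bowtie V_2+C_1\bowtie X_2\bigr),\\
V_1'\bowtie V_2'&=C_1\bowtie C_2+\bigl(X_1'\bowtie V_2'+C_1\bowtie X_2'\bigr).
\end{aligned}
$$

By Lemma A.1, a join value occurs at most $m_2$ times in each of $V_2,V_2'$, and at most $m_1$ times in $C_1\subseteq V_1$. The two brackets therefore have at most $d_1m_2+d_2m_1$ and $a_1m_2+a_2m_1$ rows. This is (Rows) for all four rules, even without the term $a_1a_2$.

Only T-Join3 claims (Columns). There neither join column is erased, so the claim follows from

$$(V_1\bowtie V_2)/(\mathcal A_1\cup\mathcal A_2)=(V_1/\mathcal A_1)\bowtie(V_2/\mathcal A_2).\tag{1}$$

**Case 5: key joins.** Write the tables of $R$ as $T=C+X$ and $T'=C+X'$ with $C=T\cap T'$. Put $W=S(D)$ and $W'=S(D')$. By (C1), the two joins share the part $C\bowtie W=C\bowtie W'$. Each row has at most one match, so the remainders $X\bowtie W$ and $X'\bowtie W'$ have at most $|X|$ and $|X'|$ rows. The join thus inherits the budget of $R$, which is (Rows) for all three rules.

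For T-Key3, (C2) lets us apply (1), giving (Columns). For T-Key2, (C3) gives each row exactly one match. Hence $(T\bowtie W)/(\mathcal A\cup\mathrm{attr}(S))=T/\mathcal A$, and likewise with primes, so (Columns) is inherited from $R$. ∎

*Proof of Theorem 6.3.* Apply Lemma A.2 to the pair of views given by Theorem 6.2. ∎

*Proof of Theorem 6.4.* This is the Laplace argument of [3]. If $\hat\Delta(Q)=0$, neighbors have equal answers. Otherwise, by the triangle inequality, the two output densities are everywhere within a factor $\exp\bigl(\epsilon\|Q(D)-Q(D')\|_1/\hat\Delta(Q)\bigr)\le e^\epsilon$ of one another. ∎

## B Admissible Derivations

*Proof of Lemma 5.2.* (1) The unary and general-join rules cover every combination of operand actions. Use only these, with the frequency bounds of (C4). Conditions (C1)–(C3) are then vacuous.

(2) We claim that a lookup on $P$ consists of at most one row for each record $p$ of $P$, carrying the key of $p$, and of exactly one if the lookup has no selection. Moreover, the records reachable from $p$ determine whether this row exists and what it is, and its entries are copied from them.

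The claim is clear for $P$, and selection and projection preserve it. In a join, the row of $S_1$ for $p$ holds in column $F$ the key of a record $p_2$ reachable from $p$. Its only possible match is the row of $S_2$ for $p_2$, and everything reachable from $p_2$ is reachable from $p$. This proves the claim by induction. Referential integrity now gives the statement about (C3).

For (C1), let $r\in T\cap T'$. The entity $e$ does not own $r$: this follows from Definition 3.1 if $R$ is not $\mathbb{PUB}$, and from Lemma A.1 if $o(R)=0$. So $e$ owns no record reachable from $r$. Unowned records survive unchanged under all three labels, so following foreign keys from $r$ visits the same records in $D$ and $D'$. By the claim, $r$ has the same matches in both. ∎
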